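# On Truncation Rules for Expansion Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expansion move algorithm makes non-submodular terms tractable by truncating them, following a rule with two parameters $(\alpha,\beta)$. Shekhovtsov and Hlaváč showed that its fixed points obey Kovtun's one-vs-all constraints whichever rule is used. We ask how the rule affects the cost of reaching a fixed point, and give the answer for two labels and every rule. From a constant labeling, the algorithm makes at most $n$ moves on $n$ variables, whatever the weights. This bound extends to functions of any order, for the submodular-supermodular procedure with a fixed ordering. From an arbitrary labeling, the rule $(0,1)$, which reproduces the one-vs-all method, needs two moves. Every other rule can need exponentially many, and computing its output is PSPACE-complete. For the rule $(0,1)$, the labels shared by all fixed points are exactly those found by one-vs-all. For every other rule, recognizing them is coNP-complete.

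**Keywords:** energy minimization, expansion move, truncation, partial optimality, submodular-supermodular procedure, PSPACE.

## 1 Introduction

### 1.1 Energy Minimization

We study energies
$$f(x)=\sum_{s\in\mathcal V}f_s(x_s)+\sum_{st\in\mathcal E}f_{st}(x_s,x_t),\qquad x\in\{0,1\}^{\mathcal V},$$
with $n=|\mathcal V|$ nodes and rational values. The set $\mathcal E$ consists of ordered pairs, with at most one edge between any two nodes. The operations $\wedge,\vee$ and the order $\le$ act component-wise, and $[\![\cdot]\!]$ is the indicator of a condition.

Up to unary terms and a constant, each $f_{st}$ is a multiple of $[\![x_s=x_t]\!]$. Call the edge *repulsive* if the multiple $w_{st}=w_{ts}$ is positive, and *attractive* otherwise. Let $\mathcal R$ be the set of repulsive edges. Then
$$f=a+b,\qquad b(x)=\sum_{st\in\mathcal R}w_{st}[\![x_s=x_t]\!],\tag{1}$$
where $a$ is submodular: $a(x\vee y)+a(x\wedge y)\le a(x)+a(y)$.

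### 1.2 Expansion Move and Truncation

In an expansion move with label $k$ [1], each node either keeps its label ($z_s=0$) or takes $k$ ($z_s=1$). This defines a move energy $h(z)$. Its term $h_{st}$ fails to be submodular when
$$\Delta=h_{st}(0,0)+h_{st}(1,1)-h_{st}(0,1)-h_{st}(1,0)>0.$$
Such terms are *truncated* [13], after which the move is found by maxflow. We use the parametrization of [15]:
$$\begin{aligned}
h'_{st}(0,0)&=h_{st}(0,0)-\beta\Delta,& h'_{st}(0,1)&=h_{st}(0,1)+\alpha\Delta,\\
h'_{st}(1,0)&=h_{st}(1,0)+(1-\alpha-\beta)\Delta,& h'_{st}(1,1)&=h_{st}(1,1),
\end{aligned}\tag{2}$$
where $\alpha,\beta\ge0$ and $\alpha+\beta\le1$.

A rule is *local* if $(\alpha,\beta)$ may depend on the edge and on $k$, but not on the current labels of other nodes. It is *uniform* if it is a single rational pair. A labeling is a *fixed point* if $z=0$ minimizes the truncated move energy for both labels.

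### 1.3 Dependence on the Rule

Shekhovtsov and Hlaváč [15] proved that the fixed points of all rules satisfy the constraints found by Kovtun's one-vs-all method [7]. They also observed that, for two labels, this method is a move with the rule $(0,1)$. Their results do not say whether a fixed point is reached quickly, or whether the fixed points have more in common than these constraints.

We settle both questions for all uniform rules. The middle columns of the table give the worst-case number of moves.

| Rule | Constant start | Arbitrary start | Labels shared by all fixed points |
|---|---|---|---|
| $\beta=1$ | $1$ | $2$ | exactly one-vs-all |
| $\beta<1$ and $\alpha\le\frac12\le\alpha+\beta$ | $1$ | $2^{\Theta(n)}$ | coNP-complete |
| all others | $n$ | $2^{\Theta(n)}$ | coNP-complete |

In the last two rows, computing the output from a given start is PSPACE-complete.

### 1.4 Related Work

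Truncation is one of several methods that repeatedly minimize a submodular upper bound. Others are the submodular-supermodular procedure [11] and LSA-AUX [4]. The iteration bounds we know for such methods depend on a tolerance or on the range of the objective [3, 5]. Theorem 1 gives exact termination after a number of moves independent of the weights.

For local search by single flips, finding a local minimum is PLS-complete [14], and predicting the output is PSPACE-complete [12, 14]. Explicit instances with exponentially long runs are given in [6, 9, 10]. These results do not transfer to truncated moves, which can overlook an improving flip and can switch a large set at once. Indeed, Theorem 1 shows that a fixed point can be found in polynomial time. Our lower bound borrows from [9, 10] the plan of letting each level rerun the levels below it. The mechanism is different, because under the rules in the second row of the table a repulsive edge can delay a switch but can never pay for one.

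## 2 Truncation as an Auxiliary Problem

For a repulsive edge $st$ and a label $k$, define the coefficients of its two ends by
$$r^k_{st}=1-2\alpha,\qquad r^k_{ts}=2(\alpha+\beta)-1.$$
Both lie in $[-1,1]$, and their sum is $2\beta$. The *price* of switching $s$ at the labeling $x$ is
$$\pi_s(x)=\sum_{t}w_{st}\cdot\begin{cases}1,&x_t\ne x_s,\\ r^{1-x_s}_{st},&x_t=x_s,\end{cases}\tag{3}$$
where $t$ runs over the repulsive neighbors of $s$. Put $\lambda_s(x)=(1-2x_s)\pi_s(x)$ and
$$g_x(y)=a(y)+b(x)+\langle\lambda(x),y-x\rangle=a(y)+b(x)+\sum_{s:\,y_s\ne x_s}\pi_s(x).\tag{4}$$

**Statement 1.** *The function $g_x$ is submodular, $g_x\ge f$, and $g_x(x)=f(x)$. Up to a constant, the truncated move energy for label $1$ (resp. $0$) is the restriction of $g_x$ to $y\ge x$ (resp. $y\le x$).*

*Proof.* Unary terms do not affect $\Delta$, and attractive edges are never truncated. Consider a repulsive edge $st$ of weight $w$.

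If $x_s\ne x_t$, only one end can move in a given expansion, so $\Delta=0$ and switching that end costs $w$. If $x_s=x_t\ne k$, then $\Delta=2w$. By (2), switching $s$, $t$ or both costs $r^k_{st}w$, $r^k_{ts}w$ or $2\beta w$. This agrees with (4).

The true changes in the second case are $-w$, $-w$ and $0$, which are no larger. In the first case, switching both ends has price $2w$ and true change $0$. Hence $g_x\ge f$. ∎

The next definition isolates the property used in the upper bound. It applies to functions of any order.

**Definition 1.** Let $f=a+b$ with $a$ submodular. A map $\lambda\colon\{0,1\}^{\mathcal V}\to\mathbb R^{\mathcal V}$ is a *monotone bound* if
$$b(y)\le b(x)+\langle\lambda(x),y-x\rangle\quad\text{for all }x,y,\tag{5}$$
$$\lambda_s(x)\le\lambda_s(x')\quad\text{whenever }x\le x'\text{ and }x_s=x'_s.\tag{6}$$
We then define $g_x$ by the first expression in (4).

**Statement 2.** *Every local truncation rule gives a monotone bound.*

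*Proof.* Statement 1 gives (5). Raise a repulsive neighbor $t$ of $s$ from $0$ to $1$. Its contribution to $\lambda_s$ changes from $r^1_{st}w_{st}$ to $w_{st}$ if $x_s=0$, and from $-w_{st}$ to $-r^0_{st}w_{st}$ if $x_s=1$. Neither change is a decrease. ∎

**Algorithm 1.** Given a starting labeling $x$, repeat:

1. Choose the allowed set: $\{y\ge x\}$ (a *1-move*), $\{y\le x\}$ (a *0-move*), or all labelings (a *two-sided move*).
2. Replace $x$ by a minimizer of $g_x$ on this set, choosing one nearest to $x$ in Hamming distance.

The schedule must be *fair*: switches to each label are allowed infinitely often. A node is *free* in a move if the allowed set lets it change. When counting moves, we count only those that change $x$. Each of them strictly decreases $f$.

Expansion uses only 0-moves and 1-moves. For these, the nearest minimizer is the highest or the lowest one, and maxflow provides it. Two-sided moves with the rule $(\frac12,0)$ use the bound of LSA-AUX [4]. Both kinds of moves have the same fixed points, because $g_x(y)\ge g_x(y\vee x)+g_x(y\wedge x)-g_x(x)$.

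## 3 Constant Start

### 3.1 Nested Moves

The following statement says that the result of a move serves as an autarky for later auxiliary problems. Its proof is a comparison argument in the style of Topkis [17].

**Statement 3.** *Let $\lambda$ be a monotone bound, let $y$ minimize $g_x$ on $\{y\ge x\}$, and let $x\le x'\le y$. Then*
$$g_{x'}(z\wedge y)\le g_{x'}(z)\quad\text{for all }z,$$
*and any move from $x'$ ends at a labeling $\le y$. The same holds with the two labels exchanged.*

*Proof.* Let $d=z-z\wedge y=z\vee y-y\ge0$. If $d_s=1$, then $y_s=0$ and so $x_s=x'_s=0$. By (6), $\langle\lambda(x'),d\rangle\ge\langle\lambda(x),d\rangle$. Submodularity gives $a(z)-a(z\wedge y)\ge a(z\vee y)-a(y)$. Adding the two inequalities,
$$g_{x'}(z)-g_{x'}(z\wedge y)\ge g_x(z\vee y)-g_x(y)\ge0.$$
If $z$ is allowed in a move from $x'$, so is $z\wedge y$. Unless $z\le y$, the latter is strictly nearer to $x'$. Finally, Definition 1 is invariant under exchanging the labels and negating $\lambda$. ∎

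**Theorem 1.** *Run Algorithm 1 from a constant labeling, with any monotone bound and any schedule. The sets of nodes switched by successive moves are strictly nested. In particular, there are at most $n$ moves.*

*Proof.* By symmetry, let $x^0=0$. Let $x^0,x^1,\dots$ be the successive distinct labelings. We show by induction on $j\ge1$ that $x^{j-1}$ and $x^j$ are comparable and that all later labelings lie between them.

For $j=1$, Statement 3 shows that no move leaves the interval $[0,x^1]$.

Suppose the claim holds for $j$, say with $x^{j-1}\le x^j$. Then $x^{j+1}\le x^j$, and $x^{j+1}$ minimizes $g_{x^j}$ on $\{y\le x^j\}$. By Statement 3 with the labels exchanged, a move from a labeling in $[x^{j+1},x^j]$ ends at a labeling $\ge x^{j+1}$. All later labelings are $\le x^j$ by the induction hypothesis. So they all lie in $[x^{j+1},x^j]$.

Thus the set switched by move $j+1$ is contained in the set switched by move $j$. Equality would give $x^{j+1}=x^{j-1}$, which is impossible because $f$ strictly decreases. ∎

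The alternating lower and upper bounds resemble the iteration of an order-reversing map [18]. Here the update need not reverse the order, since (6) says nothing about how $\lambda_s$ depends on $x_s$.

### 3.2 Exact Number of Moves

For a uniform rule, let $\rho\le\rho'$ be the two numbers $1-2\alpha$ and $2(\alpha+\beta)-1$. Then $\rho\le\beta\le\rho'$. The condition $\rho\ge0$ is equivalent to $\alpha\le\frac12\le\alpha+\beta$.

**Statement 4.** *If $\rho\ge0$, a constant start leads to at most one move. If $\rho<0$, it can lead to exactly $n$ moves.*

*Proof.* Let $\rho\ge0$, so that all prices are non-negative. Let $y$ be the result of the first move from $0$. Statement 3 excludes a 1-move from $y$. For $z\le y$, optimality of $y$ gives $a(z)-a(y)\ge\langle\pi(0),y-z\rangle\ge0$. Hence $g_y(z)\ge g_y(y)$, and $y$ is a fixed point.

Let $\rho<0$. Take the nodes $1,\dots,n$ and put $a(x)=-x_1$. For $j\ge2$, join $j-1$ and $j$ by a repulsive edge of weight $(|\rho|/2)^j$, oriented so that $j$ has the coefficient $\rho$. Then $g_x$ is linear. Node $1$ always prefers label $1$. Node $j\ge2$ has negative price if $x_j=x_{j-1}$, and positive price otherwise. Starting from $0$, move $j$ therefore switches exactly the nodes $j,\dots,n$. ∎

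### 3.3 Functions of Higher Order

Let $a$ be any submodular function and $b$ any supermodular function. Every function on $\{0,1\}^{\mathcal V}$ can be written as such a sum [11]. We identify labelings with sets.

The submodular-supermodular procedure [11] lists the nodes so that those with $x_s=1$ come first. It puts $\lambda_s(x)=b(A_s\cup\{s\})-b(A_s)$, where $A_s$ is the set of nodes preceding $s$, and makes a two-sided move. We say it uses a *fixed ordering* $\prec$ if both groups of nodes are always listed according to $\prec$.

**Corollary 1.** *With a fixed ordering and ties resolved as in Algorithm 1, the submodular-supermodular procedure started from $\emptyset$ or $\mathcal V$ reaches a fixed point after at most $n$ moves.*

*Proof.* By Edmonds' greedy theorem [2], $b(y)-b(0)\le\langle\lambda(x),y\rangle$ for all $y$, with equality on initial segments of the list. Since $x$ is an initial segment, (5) follows. Furthermore,
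$$A_s=\begin{cases}\{t: x_t=1\text{ and }t\prec s\},&x_s=1,\\ \{t: x_t=1\text{ or }t\prec s\},&x_s=0.\end{cases}$$
For fixed $x_s$ this set grows with $x$, so supermodularity gives (6). Apply Theorem 1. ∎

### 3.4 Limits of the Bound

Locality cannot be dropped. A non-local rule may pick a node whose flip decreases $f$ and give it the coefficient $-1$ on all its repulsive edges. Its fixed points are then local minima for single flips, which are PLS-hard to find [14].

The bound also does not extend to expansion with arbitrarily many labels, unless all PLS problems can be solved in polynomial time. For a suitable fixed metric on the labels, even a labeling stable under single-node changes is PLS-hard to find [8, Theorem 2].

## 4 Arbitrary Start

### 4.1 The Rule $(0,1)$

For $\beta=1$, all coefficients equal $1$. The price $\pi_s$ is then the total repulsive weight at $s$ and does not depend on $x$. Put $a^\pm(y)=a(y)\pm\langle\pi,y\rangle$. A 1-move minimizes $a^+$ and a 0-move minimizes $a^-$ on the allowed set.

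**Theorem 2.** *With the rule $(0,1)$, expansion makes at most two moves from any start.*

*Proof.* By symmetry, let the first move be a 1-move, ending at $y$. By Statement 3, consecutive moves have opposite directions. So the second move, if there is one, ends at a minimizer $z$ of $a^-$ on $\{z\le y\}$. It remains to exclude a 1-move from $z$. For $u\ge z$,
$$a^+(u)\ge a^+(u\wedge y)+a^+(u\vee y)-a^+(y)\ge a^+(u\wedge y)\ge a^+(z).$$
The second inequality uses the optimality of $y$. The third follows from $a^-(u\wedge y)\ge a^-(z)$, together with $u\wedge y\ge z$ and $\pi\ge0$. ∎

Two isolated nodes with opposite preferences show that two moves can be needed.

### 4.2 All Other Rules

**Theorem 3.** *Fix a uniform rule with $\beta<1$.*

1. *For every $\ell\ge1$ there are an energy with $8\ell+3$ nodes and weights of $O(\ell\log(\ell+1))$ bits, and a start from which Algorithm 1 makes at least $2^\ell$ moves.*
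2. *Given an energy, a start and a node, it is PSPACE-complete to decide whether expansion with alternating labels ends with label $1$ at that node.*

*Both lower bounds hold for every fair schedule, including two-sided moves, and for every choice among minimizers.*

Membership in PSPACE follows by simulation. For hardness we evaluate a quantified formula
$$\mathsf Q_\ell v_\ell\cdots\mathsf Q_1v_1\ \varphi,$$
where $\varphi$ is in conjunctive normal form with $m$ clauses. This problem is PSPACE-complete [16].

Let $\varphi_0=\varphi$ and $\varphi_i=\mathsf Q_iv_i\,\varphi_{i-1}$. Put $\sigma_i=1$ if $\mathsf Q_i=\forall$, and $\sigma_i=0$ otherwise. Then $\varphi_i=\sigma_i$ exactly when $\varphi_{i-1}=\sigma_i$ for both values of $v_i$.

The construction has one block of nodes for each variable. Block $i$ waits for the evaluation of $\varphi_{i-1}$ at $v_i=0$. If the result is $\sigma_i$, it resets the earlier blocks and restarts them with $v_i=1$.

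### 4.3 Construction

**Nodes.** Nodes are named by integers. Node $j$ is *on* if $x_j\equiv j\pmod 2$, and *off* otherwise. Let $\eta_j$ be the indicator that $j$ is on. There are four kinds of nodes:

- two *output gates*, $1$ and $3$;
- $2m$ *clause gates*, $5,7,\dots,4m+3$;
- for $i=1,\dots,\ell$, *block* $i$, consisting of the *relays* $q_i+1,\dots,q_i+8$, where $q_i=4m+3+8(i-1)$;
- a *sink* $N=q_\ell+9$.

Every $q_i$ is odd and $N$ is even. Since $\rho\le\beta<1$, the number $\delta=(1-\rho)/2$ lies in $(0,1]$. Let $B=\lceil10N/\delta\rceil$. The sink has the unary term $B^{N+1}\eta_N$, which keeps it off.

**Exits.** Let $S_i$ consist of all gates and the first $i$ blocks. It has two odd nodes called its *exits*, $e_i^1$ and $e_i^0$, which will report the value of $\varphi_i$. Put $e_0^1=1$ and $e_0^0=3$, and define
$$p_i=e_{i-1}^{\sigma_i},\qquad e_i^{\sigma_i}=q_i+8,\qquad e_i^{1-\sigma_i}=e_{i-1}^{1-\sigma_i}.$$

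**Arcs.** Block $i$, with $q=q_i$ and $p=p_i$, has the arcs
$$p\to q+1\to q+2\to\dots\to q+8,\qquad p\to q+7.$$
There are also arcs from both exits of $S_\ell$ to the sink. An arc $u\to j$ is a repulsive edge of weight $B^u$, oriented so that $j$ has the coefficient $\rho$ and $u$ has $\rho'$. We call $u$ a *predecessor* of $j$, and $j$ a *successor* of $u$.

The ends of an arc have opposite parity, so their labels are equal exactly when one end is on and the other is off. Every relay has one or two predecessors and one or two successors.

For a relay $j$, let $W_j^{\rm in}$ and $W_j^{\rm out}$ be the total weights of its entering and leaving arcs. Let $\mu_j$ be $\delta$ times the least weight of an entering arc. The relay has the unary term
$$-(W_j^{\rm out}+\rho W_j^{\rm in}+\mu_j)\,\eta_j.\tag{7}$$

**Gates.** The literal $v_i$ is represented by $x_{q_i+4}$, and $\neg v_i$ by $x_{q_i+3}$. Thus block $i$ *encodes* $v_i=0$ when both these relays are off, and $v_i=1$ when both are on.

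Each clause has two gates: the OR of its literals and the AND of their negations. Gate $1$ is the AND of all the OR gates, and gate $3$ is the OR of all the AND gates. So gates $1$ and $3$ compute $\varphi$ and $\neg\varphi$. A gate $j$ with input set $U$ has the term
$$3B^jx_j\Big(2\sum_{u\in U}(1-x_u)-1\Big)\ \ \text{for AND},\qquad 3B^jx_j\Big(1-2\sum_{u\in U}x_u\Big)\ \ \text{for OR}.\tag{8}$$

**Resets.** Let $R_i$ consist of the output gates and the relays of blocks $1,\dots,i-1$. With $q=q_i$ and $M=8B^{q+1}$, block $i$ contributes the *reset terms*
$$\begin{aligned}
&M\eta_j(\eta_{q+3}-\eta_{q+6})&&\text{for odd }j\in R_i,\\
&M\eta_j(\eta_{q+4}-\eta_{q+5})&&\text{for even }j\in R_i,\\
&M\eta_j\,\eta_{q+4}&&\text{for }j=q+1.
\end{aligned}\tag{9}$$

In (9), a product has a positive sign when the parities differ and a negative sign when they agree. Hence all terms in (8) and (9) are submodular in $x$. None of them joins the two ends of an arc, so the arcs are exactly the repulsive edges.

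Each term in (8) and (9) is said to be *attached* to its node $j$. Its *coefficient* is the factor multiplying $\eta_j$, and it depends only on nodes larger than $j$.

### 4.4 A Single Move

Consider a move from $x$ to $x'$. Evaluate at $x'$ the coefficients of the reset terms attached to a node $j$. Call $j$ *undisturbed* if they are all zero. Call it *blocked* if the non-zero coefficient that comes from the highest block is positive.

**Statement 5.** *The move has the following properties.*

- **(a)** *A blocked node that is free, or is off in $x$, is off in $x'$.*
- **(b)** *An undisturbed free gate takes the value determined by its inputs in $x'$.*
- **(c)** *An undisturbed relay that is on stays on. An undisturbed relay that is off in $x$, together with all its successors, turns on if and only if it is free and all its predecessors are on in $x$.*

*Proof.* Let $j$ be free. We compare the two values of $g_x$ obtained by switching $j$ and by not switching it, with all other nodes as in $x'$. A strict inequality between them determines $x'_j$. Their difference has three parts:

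- the *own cost* $c_j$, consisting of $\pi_j(x)$ and the change in (7);
- the change in the terms attached to $j$;
- the change in the terms attached to smaller nodes, whose absolute value we denote by $D_j$.

For a gate, $|c_j|\le2B^j$. For a relay,
$$|c_j|\le2W_j^{\rm out}+2W_j^{\rm in}+\mu_j\le5B^j.$$
If a relay and its successors are off, then (3) and (7) give
$$c_j=-\mu_j+2\delta\sum_{u\to j,\ u\text{ off}}B^u.\tag{10}$$
This equals $-\mu_j$ if all predecessors are on, and is at least $\mu_j$ otherwise. If a relay is on, its leaving arcs have non-negative prices because $\rho'\ge0$. Therefore
$$c_j\ge W_j^{\rm out}-2W_j^{\rm in}+\mu_j\ge B^j-4B^{j-1}+\mu_j\ge\mu_j.\tag{11}$$

Next we bound $D_j$. For a clause gate, $D_j\le6B^3<B^j$. For a relay $j\in\{q+3,\dots,q+6\}$ with $q=q_i$,
$$D_j\le8NB^{q+1}+6NB^{q_1}\le9NB^{q+1}<\delta B^{q+2}\le\mu_j.$$
For all other nodes, $D_j=0$. So $D_j<\mu_j\le B^j$ for every relay, and (10) and (11) prove (c).

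The coefficient in (8) is negative exactly when the gate should be $1$. Its absolute value is at least $3B^j>|c_j|+D_j$. This proves (b).

For (a), the decisive coefficient is $8B^{q+1}$, where $j\le q+1$. The own cost is at most $5B^{q+1}$ in absolute value. Each of the following is smaller than $B^{q+1}$ in absolute value: the quantity $D_j$; the gate coefficient, which is at most $7NB^3$ and occurs only for $j\in\{1,3\}$; and the sum of the reset coefficients from lower blocks. So a free blocked node ends off. A node that is not free keeps its state. ∎

### 4.5 The Whole Run

Let $v=(v_{i+1},\dots,v_\ell)$. Say that $S_i$ is *ready for $v$* if its relays and output gates are off, and the clause gates have the values given by the assignment $(0,\dots,0,v)$.

A move from $x$ to $x'$ is *quiet for $(i,v)$* if both of the following hold:

- In $x'$, the blocks above $i$ encode $v$, and their reset terms attached to nodes of $S_i$ have zero coefficients.
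- In $x$, every exit of $S_i$ that is off has all its successors off.

**Statement 6.** *Let $S_i$ be ready for $v$, and let $\tau=\varphi_i(v)$. During any subsequent sequence of moves that are quiet for $(i,v)$, the exit $e_i^{1-\tau}$ stays off, and $e_i^\tau$ stays on once it is on. If the sequence is infinite and fair, $e_i^\tau$ turns on.*

*Proof.* We use induction on $i$. For $i=0$, Statement 5(b) shows that the clause gates keep their correct values. Exactly one output gate should be $1$. It turns on when it is first free and then stays on, while the other stays off.

Let $i\ge1$. Write $q=q_i$, $p=p_i$ and $\sigma=\sigma_i$, and let $o$ be the exit of $S_{i-1}$ other than $p$. We describe an infinite fair sequence. A finite sequence follows an initial part of the same description. The relays $q+2,\dots,q+8$ are undisturbed throughout.

*First evaluation.* As long as $p$ is off, block $i$ stays off by Statement 5(c). This applies first to $q+2,\dots,q+8$, and then to $q+1$, which is undisturbed because $q+4$ stays off. These moves are quiet for $(i-1,(0,v))$.

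If $\varphi_{i-1}(0,v)\ne\sigma$, the induction hypothesis shows that $p$ never turns on, while $o$ turns on and stays on. The relay $q+8$ stays off. As $\tau=1-\sigma$, this is the claim.

Otherwise $p$ turns on and $o$ stays off. The moves remain quiet for $(i-1,(0,v))$ until $q+3$ turns on, so $p$ stays on until then. By Statement 5(c), the relays $q+1,\dots,q+6$ turn on in this order, in distinct moves, and $q+2,\dots,q+6$ stay on. The relays $q+7$ and $q+8$ stay off up to and including the move that turns on $q+6$.

*Reset.* The move that turns on $q+3$ allows switches to label $0$. So all odd nodes of $R_i$ that are on are free, and Statement 5(a) turns them off. All odd nodes of $R_i$, including $p$ and $o$, remain blocked and off until $q+6$ turns on.

Similarly, the move that turns on $q+4$ allows switches to label $1$. It turns off $q+1$ and all even nodes of $R_i$. The relay $q+1$ is blocked from then on.

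The even nodes of $R_i$ are blocked until $q+5$ turns on. After that they stay off for as long as $q+6$ does. To see this, take them in decreasing order. Each is undisturbed, since all larger nodes of $R_i$ are off in $x'$. Its predecessors and successors are odd nodes of $R_i$, which are off. So Statement 5(c) applies.

From the move that turns on $q+4$ until $q+6$ turns on, the blocks encode $(0,\dots,0,1,v)$. That move allows switches to $1$, and the move that turns on $q+5$ allows switches to $0$. By Statement 5(b), all clause gates are correct after these two moves and stay correct. Thus $S_{i-1}$ is ready for $(1,v)$ just before the move that turns on $q+6$.

*Second evaluation.* From that move on, the reset terms of block $i$ attached to $R_i$ have zero coefficients. The relay $q+1$ stays off, and $q+7$ stays off as long as $p$ does. So the moves are quiet for $(i-1,(1,v))$ while $p$ is off. If $p$ turns on, the induction hypothesis keeps it on, and the moves remain quiet.

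If $\varphi_{i-1}(1,v)\ne\sigma$, then $o$ turns on and stays on, while $p$, $q+7$ and $q+8$ stay off. Otherwise $o$ stays off and $p$ turns on, after which $q+7$ and $q+8$ turn on and stay on. Both outcomes agree with the value of $\varphi_i(v)$. ∎

*Proof of Theorem 3.* Start with $S_\ell$ ready and the sink off. Every move is quiet for $S_\ell$. The algorithm reaches a fixed point, after which a fair schedule changes nothing. By Statement 6, the final label of the odd node $e_\ell^1$ is the truth value of the formula. The weights have $O(N\log N)$ bits, so the reduction is polynomial. This proves part 2.

For part 1, take only universal quantifiers and no clauses, so that $\varphi$ is true. Each block then performs both evaluations. Hence node $1$ is turned on at least $2^\ell$ times. ∎

The constant start in Corollary 1 is essential as well.

**Corollary 2.** *The lower bounds of Theorem 3 hold for the submodular-supermodular procedure with a fixed ordering, already for pairwise energies.*

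*Proof.* Use the construction with $\rho=-1$ and the decomposition (1), and order all odd nodes before all even nodes. On an arc of weight $w$ with different labels at its ends, the procedure charges $w$ for switching either end. On an arc with equal labels, it charges $-w$ to the end that turns on and $w$ to the end that turns off. So (10), (11) and the bounds on $|c_j|$ remain valid. The proof uses nothing else about the rule. ∎

## 5 Implications for the One-vs-All Method

For two labels, the one-vs-all method returns the lowest minimizer $x^{\min}$ of $a^+$ and, with the labels exchanged, the highest minimizer $x^{\max}$ of $a^-$. By [15], every fixed point $x$ of every rule satisfies $x^{\min}\le x\le x^{\max}$. We now determine when these constraints capture everything that the fixed points share.

**Theorem 4.** *For the rule $(0,1)$, both $x^{\min}$ and $x^{\max}$ are fixed points. Hence a node has the same label in all fixed points if and only if the one-vs-all method assigns it. For every other uniform rule, it is coNP-complete to decide whether a given node has label $1$ in all fixed points.*

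*Proof.* For the rule $(0,1)$, the labelings $x^{\min}$ and $x^{\max}$ result from one move from the two constant labelings. They are fixed points by Statement 4.

Let $\beta<1$. A fixed point can be verified by maxflow, so the problem is in coNP. For hardness, take a formula in conjunctive normal form and create a node $u$ for each literal. Join complementary literals by a repulsive edge of weight $1$, and give each literal node the unary term $-\frac{1+\rho}2x_u$.

For these terms alone, if both nodes of a pair have label $0$, one of them can be switched at cost $\rho-\frac{1+\rho}2=-\delta$. If their labels differ, switching either one costs at least $1-\frac{1+\rho}2=\delta$.

Add a node for each clause $C$ and one further node $s$, with the submodular terms
$$\varepsilon\sum_Cx_C\Big(2\sum_{u\in C}(1-x_u)-1\Big)+\frac\varepsilon3\,x_s\Big(1-2\sum_Cx_C\Big).\tag{12}$$
Choose $\varepsilon>0$ so that (12) varies by less than $\delta$. We claim that a fixed point with $x_s=0$ exists if and only if the formula is satisfiable.

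Given a satisfying assignment, put $x_u=1$ exactly for the false literals, and give label $0$ to all other nodes. Any move that switches a literal node has positive cost. Any other move costs at least $\varepsilon-2\varepsilon/3$ for each clause node it switches, and its cost is non-negative if it switches none. So $x$ is a fixed point.

Conversely, let $x$ be a fixed point with $x_s=0$. All clause nodes have label $0$, since otherwise switching $s$ would be an improvement. No clause node can be switched with negative cost, so every clause contains a literal with $x_u=0$. No two complementary literals both have label $0$, since a gain of $\delta$ would exceed the variation of (12). Making these literals true satisfies the formula. ∎

## 6 Conclusion

For two labels, the rule that reproduces Kovtun's method is the only uniform rule with a polynomial bound on the number of moves from every start. Unless P = NP, it is also the only one for which the labels shared by all fixed points can be computed efficiently. The other rules can evaluate any quantified formula from a suitable start, yet they stop within $n$ moves from a constant one.

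The linear bound concerns convergence and gives no approximation guarantee. For example, the rule $(\frac12,0)$ started from a constant labeling returns a minimizer of $a$ and ignores the repulsive edges entirely. This suggests a problem that we leave open. Given a labeling $x$ and a rule with $\beta<1$, can one find in polynomial time *some* fixed point of energy at most $f(x)$? Theorem 1 finds a fixed point without this guarantee, and Theorem 3 shows that running the algorithm from $x$ can take exponential time.

## References

[1] Y. Boykov, O. Veksler, R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE TPAMI*, 23(11):1222–1239, 2001.

[2] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87, 1970.

[3] M. El Halabi, G. Orfanides, T. Hoheisel. Difference of submodular minimization via DC programming. In *ICML*, 2023.

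[4] L. Gorelick, Y. Boykov, O. Veksler, I. Ben Ayed, A. Delong. Submodularization for binary pairwise energies. In *CVPR*, 2014.

[5] R. Iyer, J. Bilmes. Algorithms for approximate minimization of the difference between submodular functions, with applications. In *UAI*, 2012.

[6] A. Kaznatcheev, W. Volgering. All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156, 2026.

[7] I. Kovtun. Partial optimal labeling search for a NP-hard subclass of (max,+) problems. In *DAGM-Symposium*, pages 402–409, 2003.

[8] P. R. Lolakapuri, U. Bhaskar, R. Narayanam, G. R. Parija, P. S. Dayama. Computational aspects of equilibria in discrete preference games. arXiv:1905.11680, 2019.

[9] L. Michel, A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594, 2023.

[10] B. Monien, T. Tscheuschner. On the power of nodes of degree four in the local max-cut problem. In *CIAC*, 2010.

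[11] M. Narasimhan, J. Bilmes. A submodular-supermodular procedure with applications to discriminative structure learning. In *UAI*, 2005.

[12] C. H. Papadimitriou, A. A. Schäffer, M. Yannakakis. On the complexity of local search. In *STOC*, 1990.

[13] C. Rother, S. Kumar, V. Kolmogorov, A. Blake. Digital tapestry. In *CVPR*, pages 589–596, 2005.

[14] A. A. Schäffer, M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.*, 20(1):56–87, 1991.

[15] A. Shekhovtsov, V. Hlaváč. On partial optimality by auxiliary submodular problems. arXiv:1109.1149, 2011.

[16] L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. In *STOC*, 1973.

[17] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.

[18] A. Van Gelder. The alternating fixpoint of logic programs with negation. *J. Comput. Syst. Sci.*, 47(1):185–221, 1993.
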